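# Facing unknown spatial dependence: exact limits of variable selection for stationary errors and Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the support of a sparse spatial regression can be recovered exactly. Sites and errors form any stationary ergodic process with boundedly many sites per unit volume and errors of finite variance. The covariates are independent Gaussian fields, independent of the errors, with a known, summable and nondegenerate covariance.

Suppose there are about $n$ sites, $p$ covariates and $k\le p^{1-c}$ nonzero coefficients of size at least $a$, with $k\log p=o(n)$. The threshold is
$$na^2J=\big(\sqrt{2\log p}+\sqrt{2\log k}\big)^2,$$
where $J$ is the Fisher information of the error field per site. Above it by any fixed factor, one polynomial-time procedure is sign consistent without knowing the error law. Below it by any fixed factor, every procedure fails, even if the law is known.

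When $n$ is of order $k\log p$, $k\to\infty$ and the coefficients have a known common magnitude, a second condition appears. The two conditions again give the exact threshold, attained in general by exhaustive search. We compute $J$ for CAR and SAR errors on irregular lattices and show that the error covariance does not determine it.

*Keywords:* Variable Selection, Spatial Statistics, Fisher Information, Phase Transition

## 1. Introduction

Georeferenced data often come with many covariates, of which few are relevant, and with spatially dependent errors. The usual response is to adapt the LASSO [1] and its consistency theory [2] to a model of the error covariance: [3] treat lattice models, [4] geostatistical models and [5] multivariate responses. Gonella, Bourel and Bel [6] whiten the data with an estimated Conditional or Simultaneous Auto-Regressive (CAR or SAR) covariance and give sufficient conditions for sign consistency. They close by asking how far exact recovery is possible under other forms of dependence. An answer needs a lower bound valid for all procedures, and a procedure that reaches it without being told the form of the dependence.

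Such answers are available for independent errors. In Gaussian models, [7], [8] identify the constant $(\sqrt{2\log p}+\sqrt{2\log k})^2$, and [9] reach the optimal order adaptively with Gaussian designs. For approximate recovery of binary vectors at a large signal-to-noise ratio, [10] find a second threshold, of capacity type. General independent observation models are studied in [11], and independent errors of unequal variances in [12]. To our knowledge, no exact threshold was known for general dependent errors.

We give the threshold for all stationary ergodic errors of finite variance, on regular or irregular sites of bounded density, when the covariates are independent Gaussian fields with known summable and nondegenerate covariance. The errors need not be Gaussian, Markov or mixing, and their covariance matrix needs no eigenvalue bound. The main difficulty is the lower bound. It concerns events of polynomially small probability, while ergodicity supplies no rate of convergence. We overcome this by tilting the law of a covariate and leaving the law of the errors unchanged.

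Several ideas are borrowed. Adaptation to an unknown error density is classical [13], and [14] obtains it for parametric spatial autoregressions. Our variational formula rests on the superadditivity of Fisher information [15]. Our test is a distilled conditional randomization test [16], [17], with a filter chosen by a form of score matching [18], [19]. The exhaustive search is inspired by successive decoding [20]. The lower bounds use information densities [21] and the change of measure behind importance sampling bounds [22].

Section 2 states the results, specializes them to spatial models and describes the procedure. Section 3 discusses their scope. The proofs are in the appendix.

## 2. Limits of variable selection for dependent errors

We observe the sites $s_i$ lying in the centred cube $\Lambda_n\subset\mathbb R^d$ of volume $n$. At these sites we observe a design $\mathbf X$ with columns $X_1,\dots,X_p$ and a response
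$$Y=\mathbf X\beta+\varepsilon .$$
The support of $\beta$ is $A^*$. We work under the following conditions.

1. $\Phi=\{(s_i,\varepsilon_i)\}$ is a stationary ergodic simple marked point process of intensity one. The number of sites in a unit cube is bounded by a constant.
2. $E\sum_{s_i\in[0,1)^d}\varepsilon_i^2<\infty$.
3. Given $\Phi$, the columns $X_j$ are independent $N(0,K)$, where $K_{il}=\chi(s_i-s_l)$. The function $\chi$ is known and satisfies $\sum_{z\in\mathbb Z^d}\sup_{z+[0,1]^d}|\chi|<\infty$. The eigenvalues of $K$ lie in a fixed interval $[1/\kappa,\kappa]$.
4. As $n\to\infty$, we have $p\to\infty$, $a\to0$ and
$$\frac{\log k}{\log p}\to\alpha\in[0,1),\qquad \frac{na^2}{2\log p}\to r\in(0,\infty),\qquad ka^2\to S\in[0,\infty).$$

Condition 1 includes every stationary ergodic field on $\mathbb Z^d$, after a uniform random shift of the grid. Condition 3 includes $K=\mathrm{Id}$. In condition 4, $S=0$ means $k\log p=o(n)$, and $S>0$ means $n\asymp k\log p$.

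Let $g$ be $N(0,K)$ given $\Phi$, and put $\varepsilon^t=\varepsilon+\sqrt t\,g$. Let $f_t$ be the density of $\varepsilon^t$ given the sites in $\Lambda_n$, and set
$$\mathcal J_n(t)=E[\rho^\top K\rho],\qquad \rho=-\nabla\log f_t(\varepsilon^t).$$
We set $\mathcal J_n(t)=\infty$ when there is no density with a square-integrable weak score. Define
$$J(t)=\lim_{n\to\infty}\frac{\mathcal J_n(t)}n,\qquad J=J(0),\qquad \bar J(S)=\int_0^1J(xS)\,dx .$$
The limit exists in $[0,\infty]$ by Lemma 2. It is non-increasing in $t$, since convolution reduces Fisher information.

Let $\mathcal B$ be the set of vectors with at most $k$ nonzero entries, each of absolute value at least $a$. Let $\mathcal B_=$ be the set of vectors with exactly $k$ nonzero entries, each equal to $\pm a$. A procedure is *sign consistent* on a set if it returns $\operatorname{sign}(\beta)$ with probability tending to one, uniformly on that set.

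We say that *recovery is impossible* if every procedure finds $A^*$ with probability tending to zero when $A^*$ is a uniform $k$-subset and $\beta=a\mathbb 1_{A^*}$. Here procedures may know $a$, $k$ and the law of $\Phi$.

**Theorem 1** (Exact threshold when $k\log p=o(n)$)**.** *Assume conditions 1–4 with $S=0$.*

*(i) If $rJ>(1+\sqrt\alpha)^2$, the procedure of section 2.2 is sign consistent on $\mathcal B$. It runs in polynomial time and uses only the data, $k$ and $\chi$.*

*(ii) If $rJ<(1+\sqrt\alpha)^2$, recovery is impossible.*

**Theorem 2** (Exact threshold when $n\asymp k\log p$)**.** *Assume conditions 1–4 with $S>0$, and consider the inequalities*
$$rJ>(1+\sqrt\alpha)^2,\qquad r\bar J(S)>1-\alpha. \tag{1}$$

*(i) If both hold, a procedure using only the data, $k$, $a$ and $\chi$ is sign consistent on $\mathcal B_=$. If in addition $rJ(S)>1-\alpha$, it can be taken to run in polynomial time.*

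*(ii) If either is strictly reversed, recovery is impossible.*

The value $J=\infty$ is allowed. For independent $N(0,\sigma^2)$ errors and $K=\mathrm{Id}$, we have $J=1/\sigma^2$ and $\bar J(S)=S^{-1}\log(1+S/\sigma^2)$. The two inequalities in (1) then give the constants of [7], [8] and of [10], respectively.

### 2.1. Spatial error models

Let $W$ be a symmetric weight matrix with zero diagonal and a bounded number of neighbours, built on the infinite set of sites by a translation-covariant rule. Assume, as in [6], that the absolute row sums of $\theta W$ are bounded by a constant smaller than one.

CAR errors are Gaussian with covariance $\sigma^2(\mathrm{Id}-\theta W)^{-1}$. SAR errors are $(\mathrm{Id}-\theta W)^{-1}\nu$, where the $\nu_i$ are i.i.d. and centred, with variance $\sigma^2$ and Fisher information $i_\nu<\infty$. Write $\tau[B]=\lim n^{-1}\sum_{s_i\in\Lambda_n}B_{ii}$. Table 1 gives the values of $J$.

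| Errors | $J$ | $J$ when $K=\mathrm{Id}$ |
|---|---|---|
| CAR | $\tau[K(\mathrm{Id}-\theta W)]/\sigma^2$ | $1/\sigma^2$ |
| SAR | $i_\nu\,\tau[K(\mathrm{Id}-\theta W)^2]$ | $i_\nu(1+\theta^2\tau[W^2])$ |
| Gaussian field independent of the sites, with invertible covariance matrix $\Sigma$ | $\lim n^{-1}E\operatorname{tr}(K\Sigma^{-1})$ | $\lim n^{-1}E\operatorname{tr}\Sigma^{-1}$ |

Table 1: Fisher information per site.

For Gaussian errors, the constant is that of generalized least squares. In the last row, more generally, $J(t)=\lim n^{-1}E\operatorname{tr}[K(\Sigma+tK)^{-1}]$.

For other errors the covariance does not determine the threshold. One has $\sigma^2i_\nu\ge1$, with equality only for Gaussian innovations. In Theorem 1, a SAR model with Laplace innovations needs half as many sites as the Gaussian SAR model with the same covariance.

The gap can be arbitrarily large even for uncorrelated errors with Gaussian marginals. On $\mathbb Z$, with $K=\mathrm{Id}$, multiply a Gaussian AR(1) sequence of variance one by independent random signs. Then $\Sigma=\mathrm{Id}$ and whitening does nothing, yet $J\to\infty$ as the autoregressive parameter tends to one (section A.5).

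### 2.2. The selection procedure

Whitening is replaced by a nonlinear local operation. A *filter* of range $L$ maps values $e=(e_i)$ at the sites to
$$\psi_i(e)=F\big((s_l-s_i,\,e_l):\ |s_l-s_i|_\infty\le L\big),$$
with the neighbours listed in lexicographic order. The function $F$ is measurable, and twice continuously differentiable in the values $e_l$. It is bounded together with these derivatives. On $\Lambda_n$, only observed sites are used.

A filter is *elementary* if $L$ is an integer, $F$ sees the displacements only through the cells of a dyadic grid that contain them, and for each pattern of cells $F$ is a trigonometric polynomial with rational coefficients and frequencies. We enumerate the elementary filters once and for all, by length of description.

Put $\ell=\lfloor\log p\rfloor$, $\eta=(k\log p/n)^{1/8}$, $\lambda=\eta^3/\sqrt k$ and $z_m=\sqrt{2\log m+6\log\log p}$.

- Step 1: Simulate an extra covariate $X_0\sim N(0,K)$ and set $\widetilde Y=Y+\eta X_0$.
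- Step 2: Let $\hat b$ minimize $\frac1{2n}|\widetilde Y-\mathbf Xb|^2+\lambda|b|_1$. For each $j$, let $\hat b^{(j)}$ minimize the same criterion under $b_j=0$. The column $X_0$ is not part of $\mathbf X$.
- Step 3: For each $j$, apply the first $\ell$ elementary filters to $\widetilde Y-\mathbf X\hat b^{(j)}$. Rescale each nonzero output $\xi$ so that $\xi^\top K\xi=1$.
- Step 4: Let $\xi_j$ be the output that maximizes $X_0^\top\xi$, and put $T_j=X_j^\top\xi_j$.
- Step 5: If $|\hat b_j|>\eta^2$, return $\operatorname{sign}(\hat b_j)$. Otherwise return $\operatorname{sign}(T_j)\mathbb 1\{|T_j|>z_p\}$.

The procedure thus keeps the filter that best detects a covariate it has planted itself. No covariance of the errors is estimated.

## 3. Discussion and conclusion

Under conditions 1–4, the errors affect the threshold only through the function $J(t)$. When $k\log p=o(n)$, only the number $J$ matters. Ignorance of the error law does not move the threshold. This answers the closing question of [6] for Gaussian covariates, including for autoregressions of any order and for geostatistical errors.

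The results have limits. They are asymptotic for each fixed error law, with no rate, and the enumeration of filters is designed for the proof. The covariates are Gaussian with known covariance. Theorem 1(i) extends to mutually correlated covariates without an irrepresentable condition (section A.4), but the matching lower bound is proved only for independent ones. Theorem 2 assumes a common magnitude. Finally, when (1) holds but $rJ(S)\le1-\alpha$, our procedure is an exhaustive search, and we do not show that this is necessary.

## Appendix. Proofs

All densities are conditional on the sites in $\Lambda_n$. We write $f=f_0$, and $\gamma$ for the law and the density of $N(0,K)$. The norm $|\cdot|$ is Euclidean. Constants $c,C>0$ may depend on a fixed filter but not on $n$. "With high probability" means with probability tending to one. Uniformity in $\beta$ follows by treating an arbitrary sequence of vectors $\beta$.

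### A.1. Filters

A site has boundedly many neighbours within the range of a filter. Hence
$$|\psi(e)|\le C\sqrt n,\qquad \|\nabla\psi\|_{op}\le C,\qquad |\operatorname{tr}K\nabla\psi(e)-\operatorname{tr}K\nabla\psi(e')|\le C\sqrt n\,|e-e'|. \tag{2}$$
Define
$$D_t(\psi)=\lim\tfrac1nE[\operatorname{tr}K\nabla\psi(\varepsilon^t)\mid\Phi],\qquad V_t(\psi)=\lim\tfrac1nE[\psi(\varepsilon^t)^\top K\psi(\varepsilon^t)\mid\Phi].$$
Since $\chi$ is summable, each conditional expectation is, up to $o(n)$, a sum over the sites of a bounded function of $\Phi$ seen from that site. By the ergodic theorem for point processes [23], the limits exist in $L^1$ and equal the corresponding means per unit volume. By (2), the normalized expectations are Lipschitz in $\sqrt t$ with a deterministic constant. So $D_t$ and $V_t$ are continuous, and the convergence in probability is uniform for bounded $t$.

**Lemma 1.** *Fix a filter $\psi$ and $t_0,\delta>0$. Let $g,g'$ be independent with law $\gamma$ given $\Phi$. On an event of high probability that depends only on $\Phi$, the following holds for all $u>0$ and $v\ge0$ with $t=u^2+v^2\le t_0$. With $R=\varepsilon+ug+vg'$,*
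$$P\Big(\Big|\frac{g^\top\psi(R)}{nu}-D_t\Big|+\Big|\frac{\psi(R)^\top K\psi(R)}n-V_t\Big|>\delta\ \Big|\ \Phi\Big)\le Ce^{-cnu^2}.$$

*Proof.* We may assume $nu^2\ge1$. Gaussian integration by parts gives $E[g^\top\psi(R)\mid\Phi]=uE[\operatorname{tr}K\nabla\psi(R)\mid\Phi]$. The conditional means of the two ratios therefore converge uniformly to $D_t$ and $V_t$.

By (2), $\psi(R)^\top K\psi(R)$ is $C\sqrt n$-Lipschitz in $(g,g')$. So is $g^\top\psi(R)$, once its first factor is projected on a ball of radius $C\sqrt n$. The projection changes this variable with probability at most $e^{-cn}$, and changes its mean by $O(e^{-cn})$. Gaussian concentration gives the bound. ∎

### A.2. Fisher information and information density

**Lemma 2.** *For each $t\ge0$ the limit $J(t)$ exists, and*
$$J(t)=\sup_\psi\{2D_t(\psi)-V_t(\psi)\},\qquad \mathcal J_n(t)\le\kappa^2nJ(t). \tag{3}$$
*The supremum may be restricted to elementary filters.*

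*Proof.* Fix $t$ and call the supremum $H$. Let $D^I,V^I,H^I,\mathcal J_n^I$ be the quantities obtained by replacing $K$ with $\mathrm{Id}$ in the traces and quadratic forms, keeping the law of $\varepsilon^t$ unchanged.

The usual variational characterization of Fisher information, which follows from the Riesz representation theorem, is
$$\mathcal J_n^I=\sup_\phi E[2\operatorname{div}\phi-|\phi|^2].$$
Here $\phi$ ranges over vector fields on $\Lambda_n$ that are measurable in the sites and bounded, with two bounded derivatives in the values. When the supremum is finite, $E\operatorname{div}\phi=E\rho^\top\phi$.

*First, $\mathcal J_n^I\le nH^I$.* Given $\phi$, let $\phi^z$ be its translate acting on $\Lambda_n+z$, extended by zero. Then $\psi_i=n^{-1}\int\phi_i^z\,dz$ is a filter. The set of $z$ with $s_i\in\Lambda_n+z$ has volume $n$, so Jensen's inequality gives
$$2\partial_i\psi_i-\psi_i^2\ge\frac1n\int\big(2\partial_i\phi_i^z-(\phi_i^z)^2\big)\,dz .$$
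By stationarity, the mean per unit volume of the right side is $n^{-1}E[2\operatorname{div}\phi-|\phi|^2]$.

*Second, $H^I\le\kappa H$.* Approximate $1/x$ on $[1/\kappa,\kappa]$ by a polynomial, and apply it to $K$ with $\chi$ truncated at a large radius. This gives a finite-range, locally defined matrix $B$ with $\|KB-\mathrm{Id}\|_{op}\le\delta$. If $\psi$ is a filter, so is $B\psi/\kappa$, and
$$(2D_t-V_t)(B\psi/\kappa)\ge\kappa^{-1}(2D^I-V^I)(\psi)-C\delta .$$
Let $\delta\to0$. The two steps together give $\mathcal J_n\le\kappa\mathcal J_n^I\le\kappa^2nH$.

*Third, $\mathcal J_n/n\to H$.* Whenever $\mathcal J_n<\infty$, integration by parts gives
$$E(\rho-\psi)^\top K(\rho-\psi)=\mathcal J_n-n(2D_t-V_t)(\psi)+o(n). \tag{4}$$
Hence $\liminf\mathcal J_n/n\ge H$. If $H<\infty$, choose $\psi$ within $\delta$ of the supremum $H^I$. The version of (4) for $\mathrm{Id}$, with the first step, gives $E|\rho-\psi|^2\le\delta n+o(n)$. Then (4) gives $\mathcal J_n\le n(H+\kappa\delta)+o(n)$.

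*Finally, elementary filters suffice.* The quantities $D_t,V_t$ are continuous under bounded convergence in measure of $F$ and its first derivatives, for the law seen from a typical site. Cut $F$ off smoothly at large values, periodize it and take Fejér means. The resulting Fourier coefficients are bounded measurable functions of the displacements. Approximate them in measure by bounded rational step functions on dyadic cells. ∎

Define the information density
$$\iota_t=\log\frac{f(\varepsilon)}{f_t(\varepsilon+\sqrt t\,g)}.$$
It is the log ratio of the conditional density of $g$ given $\varepsilon^t$ to $\gamma$. We use the integrated de Bruijn identity [24], [25], applied to $K^{-1/2}\varepsilon$. For errors of finite variance, it states that the mutual information between $g$ and $\varepsilon^t$, given the sites, is $\frac12\int_0^t\mathcal J_n(u)\,du$. When this is finite, $f$ exists and
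$$E\iota_t=\frac12\int_0^t\mathcal J_n(u)\,du. \tag{5}$$
We also use a consequence of Markov's inequality. If $U$ has density $q$ and $q'$ is another density, then
$$P\big(\log q(U)<\log q'(U)-x\big)\le e^{-x}. \tag{6}$$

**Lemma 3.** *If $t=t_n\to t_*\ge0$, $nt\to\infty$ and $\bar J(t_*)<\infty$, then $2\iota_t/(nt)\to\bar J(t_*)$ in probability.*

*Proof.* Put $U_n=2\iota_t/(nt)$. By (5), $\limsup EU_n\le\bar J(t_*)$. For $t_*=0$ this uses $\mathcal J_n(u)\le\mathcal J_n(0)$. For $t_*>0$ it uses (3) and dominated convergence.

For a lower bound, fix $m$ and write $\sqrt t\,g=u(g_1+\dots+g_m)$, with $u^2=t/m$ and independent $g_l$ of law $\gamma$. Put $w_l=\varepsilon+u(g_1+\dots+g_l)$. Then
$$\iota_t=\sum_{l=1}^m\log\frac{f_{(l-1)u^2}(w_{l-1})}{f_{lu^2}(w_l)} .$$
The $l$th term is the log ratio of the density of $g_l$ given $w_l$ to $\gamma$. Use (6) to compare this density with that of $N(uK\psi(w_l),K)$. By Lemma 1, the term is at least
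$$u\,g_l^\top\psi(w_l)-\frac{u^2}2\psi(w_l)^\top K\psi(w_l)-O_P(1)=\frac{nu^2}2\big((2D_{lt_*/m}-V_{lt_*/m})(\psi)+o_P(1)\big).$$
Choose a nearly optimal filter for each $l$, and then take $m$ large. Since $J(\cdot)$ is monotone, its Riemann sums converge. Thus $P(U_n<\bar J(t_*)-\delta)\to0$ for every $\delta>0$.

By (6), $E(U_n)_-\le2/(nt)\to0$. Therefore $E(\bar J(t_*)-U_n)_+\to0$. With the upper bound on the mean, this gives convergence in $L^1$. ∎

### A.3. Proof of Theorems 1(ii) and 2(ii)

Under the uniform prior, the posterior probability of a support $A$ is proportional to $f(Y-a\mathbf X\mathbb 1_A)$.

**The case $rJ<(1+\sqrt\alpha)^2$, with any $S\ge0$.** We show that many exchanges of an active covariate for an inactive one do not decrease the posterior probability.

Since $J<\infty$, Lemma 2 and a rescaling give a filter with $D_0(\psi)=V_0(\psi)=J'$, where $J'\le J$ is as close to $J$ as we wish. Put $\omega=\sqrt\alpha/(1+\sqrt\alpha)$. Define an auxiliary law $Q$ by drawing $\Phi$ from its true law, drawing $g\sim\gamma$, and setting
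$$w=\varepsilon+ag,\qquad x=g-\omega aK\psi(w),\qquad y=\varepsilon+ax=w-\omega a^2K\psi(w).$$
By (2) and $a\to0$, for large $n$ the map $w\mapsto y$ is a diffeomorphism. So is $g\mapsto x$ for fixed $\varepsilon$. Lemma 1 gives
$$\log\frac{\gamma(g)}{\gamma(x)}=-\omega a\,g^\top\psi(w)+\frac{\omega^2a^2}2\psi(w)^\top K\psi(w)=na^2\Big(\frac{\omega^2J'}2-\omega J'+o_P(1)\Big).$$

Let $L_1$ be the log ratio of the density of $x$ given $\varepsilon$ to $\gamma$. The change of variables adds the term
$$-\log\det(\mathrm{Id}-\omega a^2K\nabla\psi(w))=\omega a^2\operatorname{tr}K\nabla\psi(w)+O(na^4)=na^2(\omega J'+o_P(1)),$$
where the last equality uses (2). Therefore
$$L_1=\big(r\omega^2J'+o_P(1)\big)\log p .$$

Let $L_2$ be the log ratio of the density of $x$ given $y$ to $\gamma$. Conditioning on $y$ is the same as conditioning on $w$, and given $w$ the vector $x$ is a translate of $g$. By Lemma 3,
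$$L_2=\iota_{a^2}+\log\frac{\gamma(g)}{\gamma(x)}=\big(r(1-\omega)^2J'+r(J-J')+o_P(1)\big)\log p .$$

Our assumption gives $r(1-\omega)^2J<1$, and $r\omega^2J<\alpha$ if $\alpha>0$. So we can choose $J'$ and $c>0$ such that
$$Q\big(L_2\le(1-2c)\log p\big)\to1,\qquad\text{and, if }\alpha>0,\quad Q\big(L_1\le(1-c)\log k\big)\to1. \tag{7}$$

Now define
$$\pi(\varepsilon,y)=\gamma\{x':f(y-ax')\ge f(\varepsilon)\}.$$
Let $U$ be the mass of the same set under $Q(\cdot\mid y)$. Since $\varepsilon=y-ax$, and $x$ has this conditional law, $U$ is a p-value: $Q(U\le\delta)\le\delta$ for every $\delta$. A change of measure gives
$$\pi(\varepsilon,y)\ge p^{-1+2c}\Big(U-Q\big(L_2>(1-2c)\log p\mid y\big)\Big).$$
By (7), the event $\mathcal E=\{(\varepsilon,x):\pi(\varepsilon,\varepsilon+ax)\ge p^{-1+c}\}$ has $Q$-probability tending to one.

Return to the true model. We claim that, with high probability, some $j\in A^*$ has $(\varepsilon,X_j)\in\mathcal E$. If $\alpha=0$, then $x=g$ and any one active index will do. If $\alpha>0$, a second change of measure gives
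$$\gamma\{x:(\varepsilon,x)\in\mathcal E\}\ge k^{-1+c}\,Q\big(\mathcal E,\ L_1\le(1-c)\log k\mid\varepsilon\big).$$
The sites and errors have their true law under $Q$, so the right side is at least $k^{-1+c}/2$ with high probability. Given $\Phi$, the $k$ active columns are independent with law $\gamma$. This proves the claim.

Fix the first such $j$ and condition on $\Phi$ and the active columns. The number of inactive $l$ with
$$f(\varepsilon+aX_j-aX_l)\ge f(\varepsilon)$$
is binomial with mean at least $(p-k)p^{-1+c}\to\infty$. Thus, for each fixed $m$, with high probability at least $m$ other supports are as likely as $A^*$ or more so. A support with $m$ such competitors has posterior mass at most $1/(m+1)$. Every procedure therefore succeeds with probability at most $1/(m+1)+o(1)$, and $m$ is arbitrary.

**The case $r\bar J(S)<1-\alpha$.** Put $t=ka^2$ and $\iota=\log(f(\varepsilon)/f_t(Y))$. Lemma 3 gives $\iota=(r\bar J(S)+o_P(1))k\log p$. For any selector $\hat A$ and any real $x$,
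$$P(\hat A=A^*,\ \iota\le x)\le\binom pk^{-1}\sum_AE\int\mathbb 1\{\hat A(\mathbf X,y)=A\}\,e^xf_t(y)\,dy\le e^x\binom pk^{-1}.$$
Since $\log\binom pk\ge(1-\alpha+o(1))k\log p$, it suffices to fix $x/(k\log p)$ strictly between $r\bar J(S)$ and $1-\alpha$. ∎

### A.4. Proof of Theorems 1(i) and 2(i)

Both proofs use the same test. Let $\eta\to0$ with $n\eta^2\to\infty$, and let $\widetilde Y=Y+\eta X_0$. A *pilot for $j$* is a vector $b$ with $b_j=0$, computed from the sites, $\widetilde Y$ and the columns of $\mathbf X$ other than $X_j$.

Given at most $\ell$ pilots for each $j$, apply Step 3 to all their residuals and Step 4 to the resulting list of at most $\ell^2$ vectors. The test returns $\operatorname{sign}(T_j)\mathbb 1\{|T_j|>z_p\}$.

**Lemma 4.** *Assume $rJ>(1+\sqrt\alpha)^2$ and $\beta\in\mathcal B$. Let $A_0\subset A^*$ satisfy $\max_{j\in A_0}|\beta_j|=o(\eta)$. Suppose that, uniformly in $j\in A_0$, one pilot $b$ for $j$ has $|\mathbf X(b-\beta)|=o_P(\eta\sqrt n)$. Then, with high probability, the test returns $\operatorname{sign}(\beta_j)$ for all $j\in A_0$ and all $j\notin A^*$.*

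*Proof.* Given $\Phi$, the Gaussian vectors $\eta X_j-\beta_jX_0$ and $\beta_jX_j+\eta X_0$ are uncorrelated. So the first is independent of $\widetilde Y$ and the other columns of $\mathbf X$ taken together. For each nonzero vector $\xi$ in the list of $j$, we get exactly
$$X_j^\top\xi-\frac{\beta_j}\eta X_0^\top\xi\sim N\big(0,\,1+\beta_j^2/\eta^2\big). \tag{8}$$
Take a union bound over the indices and the lists. With probability at least $1-4/\log p$, all inactive $j$ have $|T_j|\le z_p$, and all active $j$ have
$$\operatorname{sign}(\beta_j)T_j\ge|\beta_j|\,X_0^\top\xi_j/\eta-z_k\sqrt{1+\beta_j^2/\eta^2}.$$

Choose a finite $J'<J$ with $rJ'>(1+\sqrt\alpha)^2$. By Lemma 2, some elementary filter has $2D_0-V_0>J'$, and hence $D_0>\sqrt{J'V_0}$. For large $n$ it is among the first $\ell$.

The residual $R_j$ of the good pilot is within $o_P(\eta\sqrt n)$ of $\varepsilon+\eta X_0$. By Lemma 1 and (2), uniformly on $A_0$,
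$$X_0^\top\psi(R_j)=n\eta(D_0+o_P(1)),\qquad \psi(R_j)^\top K\psi(R_j)=n(V_0+o_P(1)).$$
By the choice made in Step 4, $X_0^\top\xi_j/\eta\ge\sqrt{nJ'}$ for all $j\in A_0$ with high probability. Then
$$\operatorname{sign}(\beta_j)T_j\ge\big(\sqrt{rJ'}-\sqrt\alpha-o(1)\big)\sqrt{2\log p}>z_p .\qquad∎$$

**Proof of Theorem 1(i).** The vector $e=\varepsilon+\eta X_0$ is independent of $\mathbf X$ given $\Phi$, and $|e|=O_P(\sqrt n)$. So $|\mathbf X^\top e|_\infty/n=O_P(\sqrt{\log p/n})=o_P(\lambda)$.

By [26, Theorem 1], a standard Gaussian $N\times p$ matrix $G$ satisfies
$$|G\delta|/\sqrt N\ge|\delta|/4-9\sqrt{\log p/N}\,|\delta|_1\quad\text{for all }\delta,$$
with probability at least $1-Ce^{-cN}$. Here $\mathbf X=K^{1/2}G$, $N/n\to1$ and $k\log p=o(n)$. So, with high probability, $|\mathbf X\delta|^2\ge cn|\delta|^2$ whenever $|\delta_{A^{*c}}|_1\le3|\delta_{A^*}|_1$.

We now follow the standard oracle argument [27]. Let $(b,\bar b)$ be either $(\hat b,\beta)$, or $\hat b^{(j)}$ paired with $\beta$ with its $j$th entry set to zero. Put $\delta=b-\bar b$. First-order optimality gives
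$$|\mathbf X(b-\beta)|^2+|\mathbf X\delta|^2-|\mathbf X(\bar b-\beta)|^2\le n\lambda\big(3|\delta_{A^*}|_1-|\delta_{A^{*c}}|_1\big).$$
If the right side is nonnegative, it is at most $3n\lambda\sqrt k\,|\delta|\le|\mathbf X\delta|^2+Cnk\lambda^2$. Hence, with high probability and for all $j$,
$$|\hat b-\beta|\le C\eta^3,\qquad |\mathbf X(\hat b^{(j)}-\beta)|^2\le\beta_j^2|X_j|^2+Cn\eta^6 .$$

The first rule of Step 5 therefore makes no error, and it settles every $j$ with $|\beta_j|>2\eta^2$. Since $\max_j|X_j|=O_P(\sqrt n)$, Lemma 4 applies with $A_0=\{j\in A^*:|\beta_j|\le2\eta^2\}$. ∎

*Correlated covariates.* Suppose instead that $\operatorname{Cov}(X_j,X_l)=\Gamma_{jl}K$, where $\Gamma$ is known and has eigenvalues bounded away from $0$ and $\infty$. In Step 4, replace $X_j$ by the $j$th column of $\mathbf X\Gamma^{-1}$ divided by $\sqrt{(\Gamma^{-1})_{jj}}$. This vector has law $\gamma$ and is independent of the other columns of $\mathbf X$. So (8) holds with $\beta_j/\sqrt{(\Gamma^{-1})_{jj}}$ in place of $\beta_j$. The bound of [26] also holds for such designs, with other constants. Thus Theorem 1(i) remains true when the nonzero coefficients satisfy $|\beta_j|\ge a\sqrt{(\Gamma^{-1})_{jj}}$.

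**Proof of Theorem 2(i).** Here $k\to\infty$. Set
$$M=\lfloor\min(k,\log p)^{1/4}\rfloor,\qquad h=\lfloor(k-1)/M\rfloor,\qquad u=a\sqrt h,\qquad\eta=M^{-1/8}.$$
Then $a=o(\eta)$, $u^2\sim S/M$ and $nu^2/k\to\infty$.

Since $k\log p=O(n)$, the Gaussian bound on singular values and a union bound give $|\mathbf Xv|\le C\sqrt n\,|v|$ for all $2k$-sparse $v$, with high probability. By Lemma 4, it therefore suffices to find pilots in $\{0,\pm a\}^p$ that differ from $\beta$ in $O_P(k/\sqrt M)$ entries, uniformly in $j$.

*The exhaustive pilot.* A *candidate* is a vector $b\in\{0,\pm a\}^p$ with $Mh$ nonzero entries. A *splitting* is a decomposition $b=b_1+\dots+b_M$ with disjoint supports of size $h$. For a splitting, put
$$R_m=\widetilde Y-\mathbf X(b_{m+1}+\dots+b_M),\qquad Z_m^2=\max_\psi\frac{\big((\mathbf Xb_m)^\top\psi(R_m)\big)^2}{u^2\,\psi(R_m)^\top K\psi(R_m)} .$$
The maximum is over the first $\ell$ elementary filters, and $0/0=0$. Call $b$ *admissible* if, for every splitting and every $l\le M$,
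$$(\mathbf Xb_l)^\top\widetilde Y>0\qquad\text{and}\qquad\sum_{m\le l}Z_m^2\ge2(1+M^{-1/2})\,lh\log(p/k). \tag{9}$$
Admissibility uses only the sites, $\widetilde Y$ and the columns in the support of $b$. So the first admissible candidate with $b_j=0$, or zero if there is none, is a pilot for $j$. Two claims show that it is accurate.

*Claim 1. With high probability, every candidate obtained by deleting entries of $\beta$ is admissible.*

Let $b_l$ consist of $h$ nonzero entries of $\beta$. Given $\Phi$, the vector $\mathbf Xb_l$ is independent of $\widetilde Y-\mathbf Xb_l$, which has norm $O(\sqrt n)$. Gaussian tail bounds give $(\mathbf Xb_l)^\top\widetilde Y>0$ outside conditional probability $Ce^{-cnu^2}$. There are at most $2^k$ such vectors $b_l$, so the first inequality in (9) holds for all of them.

For the second inequality, put $G(t)=\delta^{-1}\int_t^{t+\delta}\min(J(v),1/\delta)\,dv-\delta$. This function is continuous, non-increasing and strictly smaller than $J(t)$. For small $\delta$, its average $\bar G$ over $[0,S]$ satisfies $r\bar G>1-\alpha$. By Lemma 2 and compactness, there is a finite set of elementary filters whose maximum of $2D_t-V_t$ exceeds $G(t)$ on all of $[0,S]$.

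For the candidates under consideration, $R_m$ is the sum of $\varepsilon$, $\mathbf Xb_m$ and an independent Gaussian vector. The total Gaussian covariance is $t_mK$, where
$$t_m=mu^2+(k-Mh)a^2+\eta^2=mS/M+o(1)$$
uniformly in $m$. The pair $(\mathbf Xb_m,R_m)$ is determined by two disjoint subsets of $A^*$, so there are at most $3^k$ such pairs. As $nu^2/k\to\infty$, Lemma 1 holds for all of them at once. The inequality $D^2/V\ge2D-V$ then gives $Z_m^2\ge nu^2(G(mS/M)-o_P(1))$ uniformly. Since $G$ is non-increasing,
$$\sum_{m\le l}Z_m^2\ge l\,nu^2(\bar G-o_P(1))=2lh\,(r\bar G-o_P(1))\log p .$$
This proves Claim 1. As $Mh\le k-1$, each $j$ has an admissible candidate with $b_j=0$.

*Claim 2. With high probability, every admissible candidate differs from $\beta$ in $O(k/\sqrt M)$ entries.*

By the first part of Claim 1, a group of $h$ active entries with wrong signs would violate (9). So there are fewer than $h$ wrong signs.

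Suppose $b$ has at least $lh$ and fewer than $(l+1)h$ nonzero entries outside $A^*$. Choose a splitting in which $b_1,\dots,b_l$ are supported outside $A^*$. The variables $Z_1,\dots,Z_l$ depend on the splitting only through $b_1,\dots,b_l$ and $b_{l+1}+\dots+b_M$. The number of choices of these vectors is at most
$$3^k(2ep/h)^{(l+1)h}=\exp\{(1+O(1/M))(l+1)h\log(p/k)\}.$$

Fix one choice and reveal $\mathbf Xb_l,\dots,\mathbf Xb_1$ in that order. Given $\Phi$, each $\mathbf Xb_m$ is independent of what precedes it, including $R_m$. Conditionally, $Z_m^2$ is thus a maximum of at most $\ell$ chi-square variables with one degree of freedom. Consequently
$$E\exp\Big\{\frac{1-1/M}2\sum_{m\le l}Z_m^2\Big\}\le(\ell\sqrt M)^l .$$
By Markov's inequality, the probability that some choice satisfies (9) is at most
$$\exp\big\{-lh\log(p/k)\,\big(M^{-1/2}-1/l-O(1/M)\big)\big\}.$$
The sum of these bounds over $2\sqrt M\le l\le M$ tends to zero. So an admissible candidate has $O(k/\sqrt M)$ nonzero entries outside $A^*$. The number of active entries it misses exceeds this number by $k-Mh\le M$. This proves Claim 2.

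*The polynomial-time pilot.* Suppose also that $rJ(S)>1-\alpha$. For each of the first $\ell$ elementary filters, let $\xi$ be $\psi(\widetilde Y)$ rescaled as in Step 3, and put
$$b_l=a\operatorname{sign}(X_l^\top\xi)\,\mathbb 1\{(X_l^\top\xi)^2>2\log(Mp/k)\},\qquad 1\le l\le p.$$
Setting the $j$th entry to zero gives a pilot for $j$.

One fixed elementary filter has $2D_S-V_S>J'$ for some $J'$ with $rJ'>1-\alpha$. For this filter, Lemma 1 gives $X_0^\top\xi\ge\eta\sqrt{nJ'}$ with high probability. Identity (8) applies to $\xi$ at every index. Each inactive index is therefore selected with probability at most $2k/(Mp)$. An error at an active index requires a Gaussian deviation of size $c\sqrt{\log p}$, which has probability $O(1/M)$. By Markov's inequality there are $O_P(k/M)$ errors. ∎

### A.5. The formulas of section 2.1

The Gaussian row of Table 1 and the formula for $J(t)$ follow directly from the definition.

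Put $B=\mathrm{Id}-\theta W$. For CAR errors, let $\varrho=B\varepsilon/\sigma^2$. For SAR errors, let $\varrho=B\varphi(\nu)$, where $\varphi$ is minus the logarithmic derivative of the innovation density, applied entrywise. Given all the sites, integration by parts gives $E[\partial_l\psi_i]=E[\varrho_l\psi_i]$ for every filter. Thus
$$2D_0(\psi)-V_0(\psi)=\lim\tfrac1nE\big[\varrho^\top K\varrho-(\varrho-\psi)^\top K(\varrho-\psi)\big].$$
Filters are dense among square-integrable functions of the configuration seen from a typical site. By (3), $J=\tau[K\operatorname{Cov}(\varrho)]$. This covariance is $B/\sigma^2$ for CAR errors and $i_\nu B^2$ for SAR errors.

For the AR(1) sequence with random signs, take $\psi_i(e)=\sin(e_i)(\cos e_{i-1}-\cos e_i)$. As the autoregressive parameter tends to one, $V_0\to0$ and $D_0\to E\sin^2Z>0$, where $Z$ is standard normal. Optimizing over multiples of $\psi$ in (3) gives $J\ge D_0^2/V_0\to\infty$.
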